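\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Risk}{\mathcal R}
\newcommand{\poly}{\mathrm{poly}}

\title{Critical Coordinate Scales for Flow Matching on\\ Conditionally Gaussian Mixed Tabular Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow Matching can generate a mixed row with one flat velocity field, or generate the categorical block first and the numerical block conditionally. We ask how large the one-hot or logit coordinates must be for polynomial-size circuits to approximate the flat velocity whenever they approximate the block-conditional ones. We consider $m$ categorical columns with boundedly many levels and at most $m$ conditionally Gaussian numerical variables, with a common covariance and an efficiently computable $1$-Lipschitz mean. For coordinates of scale $m^\theta$, the critical exponent is $0$ for independent columns with additive effects, $1/4$ for dependent columns with additive effects, and $1/2$ in general. Sufficiency is unconditional and uniform over categorical imbalance. Necessity assumes one-way functions secure against circuits, of modular subset-sum form in the first case. Under that assumption, for every $\alpha>0$ there is an additive model that is tractable block-conditionally, while at unit scale every polynomial-size flat network has excess risk at least $m^{1-\alpha}$. The zero field has excess risk $O(m)$.
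\end{abstract}

\section{Introduction}

A generator for a mixed record $X=(X^{(c)},X^{(d)})$ involves two decisions. The categorical variables $X^{(d)}$ must be given Euclidean coordinates, and they must be generated either together with the numerical variables $X^{(c)}$ or before them. \citet{shen2026} examine both decisions. On each of their four benchmarks, a block-conditional flow improves on a flat joint flow in the same logit coordinates.

Their stability bounds convert velocity error into distributional error. Such a bound is useful only if a network of reasonable size can make the velocity error small, and here the two designs differ. The flat velocity has to infer the categories from noisy numerical variables. The block-conditional model never solves that inverse problem.

This paper shows that the cost of the inverse problem is governed by the length $a$ of the categorical coordinates, and determines the critical length in three nested models. The central case is that of additive effects, $\E[X^{(c)}\mid X^{(d)}]=\mu_0+Ae(X^{(d)})$, where $e$ is the categorical embedding and $\|A\|_{\mathrm{op}}\le1$. One might expect that the categories must be resolved before the numerical variables reveal anything about them, which requires $a\approx m^{1/2}$. In fact $m^{1/4}$ suffices, and if one-way functions exist, no smaller power does.

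\subsection{Flat and Conditional Generators for Mixed Data}

Both designs are in use. FUSE \citep{cha2026} transports the whole row with one Flow Matching model \citep{lipman2023} and has a Wasserstein bound in terms of its excess risk. Cascaded Flow Matching \citep{mueller2026} generates the categorical features first, motivated by the observation that they are easier to learn. \citet{shen2026} regard representation and factorization as complementary, and list logit scaling among the choices needing further study. In the models considered here, a sufficiently large scale can take the place of the factorization.

\subsection{Related Work and Positioning}

The closest result is due to \citet{gupta2024}. They use one-way functions to construct a law whose isotropic denoisers are small networks, but whose posterior given a noisy subset of the coordinates is hard to sample. We use their idea of letting isotropic noise expose a secret before it exposes the secret's image. Their measurement is singular. We reverse the order of exposure with noise of condition number $1+m^{-1/2+\alpha}$, and show that this exponent is optimal. \citet{bruna2024} give sufficient conditions for posterior sampling from denoisers that involve both the measurement and the prior. Our condition for additive effects involves the measurement alone. \citet{ghio2024} and \citet{montanari2025} obtain hard denoisers from conjectured information--computation gaps.

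Transitions of relative width $m^{-1/2}$ in the noise level also drive the query bounds of \citet{xun2026} and \citet{chen2026}. Those transitions come from random codebooks, whose denoisers are supplied by an oracle. A computational separation needs an almost equally sharp transition whose posterior is efficiently computable at every noise level, including inside the transition. We build one from a single bit channel of a polar code \citep{arikan2009}. Polar codes were used for secrecy by \citet{mahdavifar2011}. Our analysis adapts the large-kernel potential argument of \citet{guruswami2022} to two channels at once; see also \citet{blasiok2022}.

\subsection{Contributions}

The results concern the conditional Gaussian models of Assumption~\ref{ass:model}, in one-hot or logit coordinates.

\medskip
\noindent\textit{(1) Sufficient scales.}
Theorem~\ref{thm:upper} computes the flat velocity from the block-conditional ones with polynomial overhead. For additive effects it is enough that $a$ reach the Schatten $4$-norm of $A$. The overhead does not depend on the category probabilities.

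\medskip
\noindent\textit{(2) Matching lower bounds.}
Under Assumption~\ref{ass:owf}, Theorem~\ref{thm:lower} shows that the three exponents below cannot be lowered.
\begin{center}
\begin{tabular}{llcc}
\toprule
Categorical columns & Effects & Sufficient scale & Hard models at $a=m^\theta$\\
\midrule
independent & additive & $a/\sqrt{\log m}\to\infty$ & $\theta<0$\\
dependent & additive & $a\ge m^{1/4}$ & $0\le\theta<1/4$\\
dependent & Lipschitz & $a\ge m^{1/2}$ & $0\le\theta<1/2$\\
\bottomrule
\end{tabular}
\end{center}

\medskip
\noindent\textit{(3) A threshold for anisotropic denoising.}
For binary data, efficient posterior sampling under isotropic noise extends to noise of condition number $1+m^{-1/2}$. If one-way functions exist, it need not extend to $1+m^{-1/2+\alpha}$ (Corollary~\ref{cor:aniso}).

\section{Mathematical Background}

\noindent\textit{Notation.}
A star marks a population quantity and a hat marks an approximation. We write $D=X^{(d)}$, $TV$ for total variation, and $\|A\|_4^4=\mathrm{tr}\{(A^\top A)^2\}$. Entropy and mutual information are in bits.

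\subsection{Categorical Coordinates and Their Scale}

There are $m$ categorical columns, each with at most $K$ levels, where $K$ is fixed. The vector $e(D)$ concatenates their one-hot or scaled-logit coordinates. The scaled logits of \citet{shen2026} send a nonreference level to a standard basis vector and the reference level to $-\mathbf 1$. In both systems each column contributes a vector of squared norm at most $K$, and distinct levels are at distance at least $\sqrt2$. The transformed row at scale $a$ is
\[
Y_1=\bigl(X^{(c)},\,a\,e(D)\bigr).
\]
The usual choice is $a=1$. For $K$-level columns with smoothing parameter $\varepsilon$, unscaled logits correspond to $a=\log\{1+K(1-\varepsilon)/\varepsilon\}$. Throughout, $a$ and $1/a$ are polynomially bounded in $m$.

\subsection{Conditional Gaussian Models}

\begin{assumption}[Model]\label{ass:model}
The law of $D$ is arbitrary, and $X^{(c)}\mid D\sim N(\mu(D),\Sigma)$ in $\mathbb R^p$, with $p\le m$ and $\|\Sigma\|_{\mathrm{op}}\le1$. The mean $\mu$ is polynomially bounded, is computable by polynomial-size circuits, and satisfies
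\[
\|\mu(x)-\mu(x')\|\le\|e(x)-e(x')\|.
\]
The effects are \emph{additive} if $\mu(x)=\mu_0+Ae(x)$ with $\|A\|_{\mathrm{op}}\le1$.
\end{assumption}

The Lipschitz condition fixes the units in which $a$ is measured.

\subsection{Flat and Block-Conditional Velocities}

Let $Y_0\sim N(0,I)$ be independent of $Y_1$, and let $Y_t=(1-t)Y_0+tY_1$. The \emph{flat velocity} is $v^\star(y,t)=\E[Y_1-Y_0\mid Y_t=y]$. The excess Flow Matching risk of $\hat v$ is
\[
\Risk(\hat v)=\int_0^1\E\|\hat v(Y_t,t)-v^\star(Y_t,t)\|^2\,dt.
\]
Put $s=t/(1-t)$ and $O_s=Y_t/t=Y_1+Y_0/s$. The denoiser $M_s^\star=\E[Y_1\mid O_s]$ equals $Y_t+(1-t)v^\star(Y_t,t)$. Defining $\widehat M_s$ from $\hat v$ in the same way gives
\begin{equation}\label{eq:risk}
\Risk(\hat v)=\int_0^\infty\E\|\widehat M_s-M_s^\star\|^2\,ds.
\end{equation}
Gaussian diffusion models estimate the same denoisers, with a different weighting of $s$.

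Write $O_s=(\zeta,a\xi)$. Given $D$, the two parts are independent, with
\[
\xi\sim N\bigl(e(D),(as)^{-2}I\bigr),\qquad
\zeta\sim N\bigl(\mu(D),\Lambda_s^{-1}\bigr),\qquad
\Lambda_s=(\Sigma+s^{-2}I)^{-1}\preceq s^2I.
\]
Gaussian conditioning gives
\begin{equation}\label{eq:denoiser}
M_s^\star=\Bigl(\Sigma\Lambda_s\zeta+(I+s^2\Sigma)^{-1}\E[\mu(D)\mid O_s],\ a\,\E[e(D)\mid O_s]\Bigr).
\end{equation}

The block-conditional model has two velocities. The \emph{categorical velocity} is the one for $Y_1=e(D)$. The velocity for $X^{(c)}$ given $D$ is an explicit affine function of the state and of $\mu(D)$. Hence only the categorical velocity can be difficult to compute.

\subsection{Tractability}

\begin{definition}
A family of velocities indexed by $m$ is \emph{tractable} if, for every $c>0$, there are polynomial-size circuits $\hat v$ with $\Risk(\hat v)\le m^{-c}$ for all large $m$.
\end{definition}

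Circuits are Boolean, may depend on the model, and carry real numbers to polynomially many bits. They include polynomial-size networks with the usual activations and weights of polynomial bit length. As is customary, we suppress exponentially small rounding errors. A circuit may use a random seed, over which its risk is then averaged. Fixing the best seed makes it deterministic.

\section{Velocities and Posterior Sampling}

This section collects three standard tools, whose proofs are in Appendix~\ref{app:tools}. A sampler for $D$ given an observation $\omega$ has \emph{error} $\delta$ if the total variation distance between its output law and the posterior, averaged over $\omega$, is at most $\delta$.

\begin{lemma}[From sampling to velocities]\label{lem:average}
Suppose that for every $c>0$ a polynomial-size circuit samples $D$ given $O_s$ with error $m^{-c}$, for all $s\le\sqrt{c\log m}/a$ and all large $m$. Then the flat velocity is tractable. The case $p=0$, $a=1$ covers the categorical velocity.
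\end{lemma}

For the converse, couple the noise levels by $O_s=Y_1+B_{s^2}/s^2$, where $B$ is an independent Brownian motion. The next lemma is the usual Girsanov bound for stochastic localization; compare \citet{benton2024}.

\begin{lemma}[From velocities to transitions]\label{lem:transition}
Let $0<s_0<s_1$ and $h>0$. Using at most $1+s_1^2/h$ evaluations of $\hat v$, one can map $O_{s_0}$ to a random $\widehat O$ such that the laws of the pairs satisfy
\[
TV\bigl((O_{s_0},\widehat O),(O_{s_0},O_{s_1})\bigr)^2
\le\tfrac12\bigl\{s_1\Risk(\hat v)+h\,\E\|Y_1\|^2\bigr\}.
\]
Consequently, if the categorical velocity is tractable, then for every $c$ a polynomial-size circuit samples $D$ given $e(D)+N(0,\gamma^{-1}I)$ with error $m^{-c}$, for all $\gamma>0$.
\end{lemma}

\begin{lemma}[Changing the noise law]\label{lem:importance}
Let $P$ and $Q$ be joint laws of $(D,\omega)$, with $w=dP/dQ>0$ and $W=\E_Qw^2$. Suppose a posterior sampler has error $\delta$ under $Q$. Draw $n$ candidates from it and select one with probability proportional to $w$. Under $P$, this sampler has error at most $\sqrt{W/n}+n\sqrt{W\delta}$.
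\end{lemma}

\section{Sufficient Scales for Flat Flow Matching}

\begin{theorem}[Sufficient scales]\label{thm:upper}
Suppose Assumption~\ref{ass:model} holds and the categorical velocity is tractable. Then the flat velocity is tractable in each of the following cases.
\begin{enumerate}
\item[(i)] The columns are independent, the effects are additive, and $a/\sqrt{\log m}\to\infty$.
\item[(ii)] The effects are additive and $\|A\|_4^4=O(a^4\log m)$. This holds whenever $a\ge m^{1/4}$.
\item[(iii)] The scale satisfies $a\ge m^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $c$. By Lemma~\ref{lem:average}, it suffices to sample $D$ given $O_s$ when $\gamma:=a^2s^2\le c\log m$.

(i) We use the Gaussian decomposition of \citet{bauerschmidt2019}, applied to regression posteriors by \citet{montanariwu2024}. For large $m$ we have $Ks^2\le1/2$. Let $J=s^2I-A^\top\Lambda_sA$, so that $0\preceq J\preceq s^2I$. Since $\|e(x)\|^2$ is a sum over columns, the posterior is proportional to $\nu(x)\exp\{e(x)^\top Je(x)/2\}$ for an explicit product law $\nu$. It is therefore the $x$-marginal of the law proportional to
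\[
\nu(x)\exp\{z^\top J^{1/2}e(x)-\|z\|^2/2\}.
\]
Given $z$ the columns are independent, so $\mathrm{Cov}(e\mid z)\preceq KI$. The negative log-density of $z$ has Hessian $I-J^{1/2}\mathrm{Cov}(e\mid z)J^{1/2}$, which lies between $I/2$ and $I$. Langevin Monte Carlo samples such a density to total variation $\delta$ with $\poly(m,1/\delta)$ gradient evaluations \citep{dalalyan2017}. Draw $z$, and then draw $x$ given $z$.

(ii) Let $\Gamma=\gamma I+A^\top\Lambda_sA$. The statistic
\[
\omega=\Gamma^{-1}\{\gamma\xi+A^\top\Lambda_s(\zeta-\mu_0)\}
\]
is sufficient for $D$, and $\omega\mid D\sim N(e(D),\Gamma^{-1})$. Let $P$ be the law of $(D,\omega)$, and let $Q$ be the same law with $\Gamma$ replaced by $\gamma I$. The ratio $dP/dQ$ is a ratio of Gaussian densities and does not involve the law of $D$. Let $\nu_i\ge0$ be the eigenvalues of $\Gamma/\gamma-I\preceq A^\top A/a^2$. Integrating along each eigenvector gives
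\begin{equation}\label{eq:W}
W=\prod_i\frac{1+\nu_i}{\sqrt{1+2\nu_i}}
\le\exp\Bigl(\frac12\sum_i\nu_i^2\Bigr)
\le\exp\Bigl(\frac{\|A\|_4^4}{2a^4}\Bigr).
\end{equation}
Thus $W\le\poly(m)$. Lemma~\ref{lem:transition} supplies a sampler under $Q$ with any inverse-polynomial error $\delta$. Apply Lemma~\ref{lem:importance}, choosing first $n$ and then $\delta$. Finally, $\|A\|_4^4\le p\le m$.

(iii) Let $P$ be the law of $(D,\xi,\zeta)$. Define $Q$ by replacing $\zeta$ with an independent $N(\mu(x_0),\Lambda_s^{-1})$ vector, where $x_0$ is a fixed row. The posterior under $Q$ is the law of $D$ given $\xi$, and
\[
W=\E\exp\bigl\{\|\Lambda_s^{1/2}(\mu(D)-\mu(x_0))\|^2\bigr\}\le\exp(4Kms^2)\le m^{4Kc}.
\]
Conclude as in (ii).
\end{proof}

The fourth root in (ii) comes from the absence of a linear term in \eqref{eq:W}. At $a=m^{1/4}$ the numerical variables can supply about $\sqrt m$ additional bits on $D$. The linear statistic $\omega$ absorbs this information, and only a small change of noise covariance remains.

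\section{Lower Bounds Below the Critical Scales}

\subsection{One-Way Functions and the Order of Exposure}

\begin{assumption}[One-way functions]\label{ass:owf}
There are functions $f:\{0,1\}^k\to\{0,1\}^{k'}$, computable by polynomial-size circuits, such that for uniform $r$ every polynomial-size circuit family finds a preimage of $f(r)$ with probability tending to zero. The \emph{subset-sum form} asks this of a function $f(r)=Fr\bmod q$, for some fixed sequence of matrices $F\in\{0,\dots,q-1\}^{k'\times k}$ with $k',q\le\poly(k)$.
\end{assumption}

Candidates of the second form go back to \citet{ajtai1996}. Our version allows the adversary to depend on $F$. Below, $k=\lfloor m^\kappa\rfloor$ for a small fixed $\kappa>0$, so polynomial size in $m$ and in $k$ mean the same thing.

\begin{lemma}[Inversion]\label{lem:invert}
Let $f$ be one-way. Suppose a base model is generated from a uniform $r$ by a polynomial-size randomized circuit, and that $s_0<s_1\le\poly(m)$ satisfy the following.
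\begin{enumerate}
\item[(a)] A polynomial-size circuit maps $f(r)$ to a random $\widetilde O$ with $TV((r,\widetilde O),(r,O_{s_0}))\to0$.
\item[(b)] For some function $\psi_0$, $\psi_0(O_{s_0})=f(r)$ with probability tending to one.
\item[(c)] For some polynomial-size circuit $\psi_1$, $\psi_1(O_{s_1})=r$ with probability tending to one.
\end{enumerate}
Form a row from $N$ independent copies of the base model, padded to $m$ columns with independent fair bits. Then every polynomial-size family $\hat v$ has $\Risk(\hat v)\ge N/(4s_1)$ for all large $m$.
\end{lemma}

\begin{proof}
Suppose the bound fails for infinitely many $m$. The true velocity acts separately on the copies, so some copy contributes less than $1/(4s_1)$ to the risk. Generating $(Y_0,Y_1)$ for all other coordinates internally gives a randomized field for the base model with that risk.

Apply Lemma~\ref{lem:transition} with $h\,\E\|Y_1\|^2\le1/4$, so that the total variation is at most $1/2$. By (b) and (c), $f(\psi_1(O_{s_1}))=\psi_0(O_{s_0})$ with probability $1-o(1)$. Hence $f(\psi_1(\widehat O))=\psi_0(O_{s_0})=f(r)$ with probability at least $1/2-o(1)$. By (a), this remains true when the procedure starts from $\widetilde O$. We have inverted $f$, a contradiction.
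\end{proof}

\subsection{Tree Codes with Sharp Transitions}

A \emph{tree code} is a rooted tree in which every internal node has some number $n\ge2$ of children and carries linearly independent forms $\varphi_1,\dots,\varphi_i$ on $\mathbb F_2^n$. Given the bit $u$ at the node, the bits of its children are uniform on
\[
\{z:\varphi_1(z)=\dots=\varphi_{i-1}(z)=0,\ \varphi_i(z)=u\}.
\]
The leaves will be categorical columns. Observing a leaf $b$ at \emph{level} $\lambda$ means seeing $\sqrt\lambda(-1)^b+N(0,1)$. For bounded arity, the sum-product recursion computes the posterior of the root, and samples the leaves given the root and the observations, in linear time at every level.

The consistent labelings of the tree form a linear space. The leaf law for root $1$ is therefore a translate of that for root $0$, and a fixed change of signs exchanges the two observation laws. By this symmetry, a uniform root maximizes the mutual information, and maximum-likelihood decoding has the same error probability for both roots.

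A tree code \emph{hides} at $\lambda$ if that mutual information is at most $2^{-k}$. It \emph{reveals} at $\lambda$ if that error probability is at most $2^{-k}$. Hiding persists at lower levels, and revealing persists at higher ones.

\begin{proposition}[Sharp and separated tree codes]\label{prop:tree}
For every $\alpha>0$ there is a constant $C$ such that the following tree codes of arity at most $C$ exist for all $k\ge1$.
\begin{enumerate}
\item[(a)] For $1\le\lambda<\lambda'\le2$, a code with at most $Ck^3(\lambda'-\lambda)^{-2-\alpha}$ leaves that hides at $\lambda$ and reveals at $\lambda'$.
\item[(b)] For $L\ge1$, a code with at most $Ck^CL^{1+\alpha}$ leaves that hides at level $2$, and whose leaf words with different roots differ in at least $L$ positions.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:tree} gives the proof. The exponent $2$ in (a) is what matches \eqref{eq:W}.

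Given tree codes $T_1$ and $T_2$, define the \emph{two-group table} as follows. Draw $r$ uniformly. The first group encodes each bit of $r$ by $T_1$, and the second encodes each bit of $f(r)$ by $T_2$. All encodings use independent randomness.

\begin{lemma}[Sampling in the favorable order]\label{lem:easy}
Let the two groups be observed at levels $\lambda_1$ and $\lambda_2$. If $T_1$ reveals at $\lambda_1$ or $T_2$ hides at $\lambda_2$, the posterior of the table can be sampled in polynomial time with error $2^{-\Omega(k)}$.
\end{lemma}

\begin{proof}
Let $\omega_1,\omega_2$ be the observations of the groups. Draw $r$ from its posterior given $\omega_1$ alone, which is a product over bits. Compute $f(r)$, and draw all leaves given their roots and observations. Only the first step is inexact, so Pinsker's inequality bounds the error by $I(r;\omega_2\mid\omega_1)^{1/2}$.

If $T_1$ reveals, this information is at most $H(r\mid\omega_1)=2^{-\Omega(k)}$ by Fano's inequality. If $T_2$ hides, conditional independence given $r$ bounds it by $I(r;\omega_2)\le k'2^{-k}$.
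\end{proof}

\subsection{Main Result: Optimality of the Three Exponents}

\begin{theorem}[Hardness below the critical scale]\label{thm:lower}
Suppose Assumption~\ref{ass:owf} holds, in subset-sum form for part (i). Fix either coordinate system, a scale $a=m^\theta$, and $\alpha>0$. In each case below there is a family of models satisfying Assumption~\ref{ass:model}, with binary columns and tractable categorical velocity, such that every polynomial-size family of flat fields obeys the stated bound for all large $m$.
\begin{enumerate}
\item[(i)] For $\theta<0$, with independent columns and additive effects, $\Risk(\hat v)\ge m^{1+\theta-\alpha}$.
\item[(ii)] For $0\le\theta<1/4$, with additive effects, $\Risk(\hat v)\ge m^{1-3\theta-\alpha}$.
\item[(iii)] For $0\le\theta<1/2$, with Lipschitz effects, $\Risk(\hat v)\ge m^{1-\theta-\alpha}$.
\end{enumerate}
In particular, the flat velocity is not tractable.
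\end{theorem}

\begin{proof}
We may take $\alpha$ small. In each case we construct a base model with $m_0$ columns and apply Lemma~\ref{lem:invert} with $N=\lfloor m/m_0\rfloor$. The two prototypes of a binary column are at distance $2c_0$, where $c_0=1$ for logit and $c_0=1/\sqrt2$ for one-hot coordinates. Thus $\xi$ observes each column at level $(c_0as)^2$.

\medskip
\noindent\textit{Part (ii).}
Let $\tau=1/(6a^2)$. By Proposition~\ref{prop:tree}(a), choose $T_1$ to hide at $1$ and reveal at $1+\tau$. Choose $T_2$ to hide at $1+\tau$ and reveal at $1+2\tau$. Take the two-group table. For each column $b$ of the second group, include the numerical variable
\[
c_0(-1)^b+N(0,1).
\]
These effects are additive, with $\|A\|_{\mathrm{op}}=1$ and $\Sigma=I$. Taking $\kappa$ and the exponent slack in Proposition~\ref{prop:tree} small enough gives $m_0\le m^{4\theta+\alpha/2}\le m$.

Without the numerical variables, both groups are observed at one level $\lambda$. If $\lambda\le1+\tau$ then $T_2$ hides, and otherwise $T_1$ reveals. Lemma~\ref{lem:easy}, applied to each copy, and Lemma~\ref{lem:average} show that the categorical velocity is tractable.

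For the flat model take $s_0=1/(c_0a)$ and $s_1=\sqrt2s_0\le2/a$. At $s_0$ the first group is observed at level $1$. Levels of independent Gaussian observations add, so the second group is observed at level
\[
1+\frac{c_0^2s_0^2}{1+s_0^2}=1+\frac1{a^2+c_0^{-2}}\ge1+2\tau.
\]
This gives condition (b) of Lemma~\ref{lem:invert}. For (a), generate the second group and the numerical variables from $f(r)$, generate the first group from an independent secret, and add noise. Since $T_1$ hides at $1$, Pinsker's inequality bounds the total variation by $(k2^{-k})^{1/2}$. At $s_1$ the first group is observed at level $2$, which gives (c). Hence $\Risk(\hat v)\ge Na/8\ge m^{1-3\theta-\alpha}$.

\medskip
\noindent\textit{Part (iii).}
Let $T_1$ hide at $1$ and reveal at $2$. Let $T_2$ be the code of Proposition~\ref{prop:tree}(b) with $L=a^2k^2$. We can arrange $m_0\le m^{2\theta+\alpha/2}\le m$. At every common level either $T_2$ hides or $T_1$ reveals, so the categorical velocity is tractable as before.

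Let $x^{j}$ be the leaves of the $j$th copy of $T_2$, and let $\mathcal C_0$ be the set of leaf words with root $0$. Take $\Sigma=I$ and
\[
\mu_j(x)=\min\bigl\{\mathrm{dist}\bigl(e(x^{j}),e(\mathcal C_0)\bigr),\ ak\bigr\},\qquad j=1,\dots,k'.
\]
The components are $1$-Lipschitz functions of disjoint blocks, so $\mu$ is $1$-Lipschitz. The min-sum recursion on the tree computes it. On the support of the table, $\mu=ak\,f(r)$.

Use the same $s_0$ and $s_1$ as in (ii). At $s_0$ each coordinate of $\zeta$ has noise variance at most $2a^2$, so thresholding recovers $f(r)$ except with probability $k'e^{-k^2/16}$. This is (b), and (a) and (c) hold as in (ii). Hence $\Risk(\hat v)\ge Na/8\ge m^{1-\theta-\alpha}$.

\medskip
\noindent\textit{Part (i).}
All columns are independent fair bits, so the categorical velocity is tractable. They consist of $r$ and the binary digits of independent uniform integers $V_1,\dots,V_{k'}\in\{0,\dots,2^n-1\}$, where $n=\lceil\log_2(k^2k')\rceil$. Put
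\[
\mu=(Fr+qV)/S,\qquad s_0=Sk,\qquad s_1=k/a,\qquad\Sigma=s_0^{-2}I.
\]
Here $Fr$ is computed over the integers, and $1\le S\le\poly(k)$ is large enough that $\|A\|_{\mathrm{op}}\le1$. For small $\kappa$ we have $km_0\le m^{\alpha/2}$ and $as_0\sqrt{m_0}\to0$.

Rounding $S\zeta$ at $s_0$ recovers $Fr+qV$, which gives (b). Rounding $\xi$ at $s_1$ gives (c). For (a), replace $\xi$ by pure noise, at a cost of at most $as_0\sqrt{m_0}$ in total variation. Given $r$, each coordinate of $Fr+qV$ equals that of $f(r)+qV$ with $V_j$ shifted by at most $k$. Removing the shifts costs at most $k'k2^{-n}\le1/k$, and the result can be generated from $f(r)$. Hence $\Risk(\hat v)\ge Na/(4k)\ge m^{1+\theta-\alpha}$.
\end{proof}

At the usual scale $a=1$, part (ii) gives excess risk $m^{1-\alpha}$ in a table whose numerical variables are noisy copies of some of its columns. The zero field has excess risk $O(m)$ on this table.

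\begin{corollary}[Anisotropic denoising]\label{cor:aniso}
Consider laws on $\{\pm1\}^m$ whose posteriors under isotropic Gaussian noise, at all levels, can be sampled by polynomial-size circuits with any inverse-polynomial error. For each such law, the same is true under every noise covariance of condition number at most $1+m^{-1/2}$.

Under Assumption~\ref{ass:owf}, for each $\alpha\in(0,1/2)$ there are such a law and a diagonal covariance of condition number $1+m^{-1/2+\alpha}$ for which no polynomial-size sampler has error $1/2$.
\end{corollary}

\begin{proof}
For the first claim, let $\gamma$ be the least eigenvalue of the noise precision $\Gamma$. The first inequality in \eqref{eq:W} gives $W\le e^{1/2}$, and Lemma~\ref{lem:importance} applies.

For the second, use one padded copy of the table in part (ii), with $2\tau=m^{-1/2+\alpha}$. It has at most $m$ columns when $\kappa$ and the exponent slack are small. Observe the second group at level $1+2\tau$ and all other columns at level $1$. This observation can be simulated from $f(r)$ and determines $f(r)$, both up to error $o(1)$. A sampler with error $1/2$ would therefore return a row whose first-group roots form a preimage of $f(r)$, with probability at least $1/2-o(1)$.
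\end{proof}

\begin{remark}[The reverse separation]
In part (ii), exchange $T_1$ with $T_2$ and attach the numerical copies to the first group. Lemma~\ref{lem:invert}, applied to the categorical block between levels $1+\tau$ and $2$, shows that its velocity is not tractable. In the flat model the second group is hidden for $s\le s_0$ and the first is revealed for $s\ge s_0$, so the flat velocity is tractable. Thus neither design dominates the other for $0\le\theta<1/4$.
\end{remark}

\section{Discussion}

\noindent\textit{Scale versus conditional structure.}
The critical exponents are the same for one-hot and logit coordinates, and the sufficient scales hold under arbitrary imbalance. What matters in these models is the length of the coordinates relative to the numerical effects. Above the critical scale, a flat network can reproduce the accuracy of a block-conditional one with polynomial overhead. Below it, the numerical variables can change the order in which information emerges from the noise.

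\medskip
\noindent\textit{Smoothing.}
Unscaled logits grow only like $\log(1/\varepsilon)$. Reaching the additive threshold through smoothing alone requires $\log(1/\varepsilon)$ to be about $m^{1/4}$. It is simpler to treat the scale as a separate parameter, for which Theorem~\ref{thm:upper} suggests the value $\|A\|_4$.

\medskip
\noindent\textit{Limitations and future directions.}
The lower bounds are worst-case statements about the regression target. The hard tables themselves are easy to sample, and a field with large excess risk could still generate them. We do not claim that this mechanism explains the gaps on any particular benchmark. The upper bounds concern circuit size and do not address training or sample size. We have not determined the exponent for independent columns with nonadditive effects, or the subpolynomial factors at the thresholds.

\appendix
\section{Supplemental Proofs}

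\subsection{Proof Details for Posterior Sampling}\label{app:tools}

\noindent\textit{Proof of Lemma~\ref{lem:average}.}
By \eqref{eq:denoiser}, it suffices to estimate the posterior mean of $(\mu(D),ae(D))$. The range of this vector has squared diameter at most $\Delta^2=4K(1+a^2)m$. Let $s_*=\sqrt{c\log m}/a$.

For $s\le s_*$, average $\lceil m^c\rceil$ draws. The squared bias and the variance each contribute at most $\Delta^2m^{-c}$ in expectation. For $s>s_*$, round each block of $\xi$ to its nearest prototype, which recovers $D$ except with probability $Kme^{-a^2s^2/4}$. By \eqref{eq:risk},
\[
\Risk\le2\Delta^2s_*m^{-c}+\Delta^2Km\int_{s_*}^\infty e^{-a^2s^2/4}\,ds\le\poly(m)\,m^{-c/4},
\]
where the degree of the polynomial does not depend on $c$. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:transition}.}
Let $\Theta_u=uY_1+B_u=uO_{\sqrt u}$. In its own filtration, $\Theta$ is a Brownian motion with drift $N_u=\E[Y_1\mid\Theta_u]$, and $N$ is a martingale. Let $\widehat N_u$ be the estimate of $N_u$ obtained from $\hat v$.

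Choose $u_0$ uniformly in $(s_0^2,s_0^2+h)$ and put $u_i=u_0+ih$. Starting at time $s_0^2$, simulate a Brownian motion with drift $0$ before $u_0$ and drift $\widehat N_{u_i}$ on $[u_i,u_{i+1})$. Stop at time $s_1^2$ and divide by $s_1^2$. Condition on $u_0$ and on the seed of $\hat v$. Girsanov's inequality and orthogonality of martingale increments bound twice the relative entropy of the true path law with respect to the simulated one by
\[
h\,\E\|Y_1\|^2
+h\sum_{u_i<s_1^2}\E\|\widehat N_{u_i}-N_{u_i}\|^2
+h\sum_i\E\|N_{u_{i+1}}-N_{u_i}\|^2.
\]
All expectations are under the true law. The last sum is at most $\E\|Y_1\|^2$. Averaged over $u_0$ and the seed, the middle term becomes
\[
\int_{s_0^2}^{s_1^2}\E\|\widehat N_u-N_u\|^2\,du\le2s_1\Risk(\hat v).
\]
Convexity and Pinsker's inequality give the first claim. Each query point contains a fresh Gaussian increment, so rounding does not require $\hat v$ to be continuous.

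For the second claim take $Y_1=e(D)$, $s_0=\sqrt\gamma$ and $s_1=m$, and round $\widehat O$ to the nearest prototypes. Rounding $O_{s_1}$ recovers $D$ except with probability $Kme^{-m^2/4}$, and $h$ and $\Risk$ can be any inverse polynomials. If $\sqrt\gamma\ge m$, round directly. \qed

\medskip
\noindent\textit{Proof of Lemma~\ref{lem:importance}.}
Let $\bar w(\omega)=\E_Q[w\mid\omega]$. Fix $\omega$, and suppose first that the candidates $D_i$ are exact. The weights $w_i=w(D_i,\omega)/\bar w$ have mean one. For any set $\mathcal A$ of rows, $n^{-1}\sum_iw_i\mathbf 1\{D_i\in\mathcal A\}$ has mean $P(\mathcal A\mid\omega)$. It differs from its self-normalized version by at most $|1-n^{-1}\sum_iw_i|$. The conditional total variation is therefore at most
\[
\frac{\E_Q[w^2\mid\omega]^{1/2}}{\bar w\sqrt n}.
\]
Averaging under $P$ cancels $\bar w$, and Jensen's inequality gives $\sqrt{W/n}$.

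If the candidates have conditional error $\delta(\omega)\le1$, coupling them to exact ones adds at most $n\,\E_Q[w\,\delta(\omega)]\le n\sqrt{W\delta}$. \qed

\subsection{Proof of Proposition~\ref{prop:tree}}\label{app:tree}

\noindent\textit{Step 1: elementary facts.}
For a uniform bit $b$ and an observation $\omega$, let $H=H(b\mid\omega)$, $I=1-H$, and $\eta=\E\{\E[(-1)^b\mid\omega]^2\}$. Let $P_e$ be the least probability of decoding error. Standard bounds on the binary entropy function $\mathsf h$ give
\begin{equation}\label{eq:compare}
P_e\le H\le\mathsf h(P_e),\qquad I\le\eta\le2I.
\end{equation}
For the parity of independently observed independent bits, the values of $\eta$ multiply. For conditionally independent observations of one bit, $I$ is subadditive. Both parity and repetition can be implemented by a node of a tree code.

Let $T$ be a tree code, and let $G$ be an invertible binary $n\times n$ matrix. Define $T^{i}$ by placing $n$ copies of $T$ below a new root whose forms are the first $i$ rows of $G$. Give the copies independent uniform roots $b=(b_1,\dots,b_n)$, let $\omega$ collect their observations, and put $U=Gb$. At any level, the root entropies satisfy
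\begin{equation}\label{eq:chain}
H(T^{i})=H(U_i\mid U_{<i},\omega),\qquad\sum_{i=1}^nH(T^{i})=nH(T).
\end{equation}
Indeed, $H(T^{i})=H(U_i\mid U_{<i}=0,\omega)$ by definition. Translating $b$ only changes signs of the observations, so the value of $U_{<i}$ is immaterial. The second identity is the chain rule.

\medskip
\noindent\textit{Step 2: one random matrix.}
Fix $\beta\in(0,1/6)$ and put $\delta_n=\exp(-n^\beta)$. We claim that for $n\ge n_0(\beta)$, any $T$, and any two levels, some $G$ satisfies at both levels
\begin{equation}\label{eq:polar}
\begin{aligned}
H(T^{i})&\ge1-\delta_n&&\text{if }i\le nH(T)-n^{1/2+\beta},\\
H(T^{i})&\le\delta_n&&\text{if }i\ge nH(T)+n^{1/2+\beta}+1.
\end{aligned}
\end{equation}

Fix a level and write $H=H(T)$. The surprisal $-\log_2P(b\mid\omega)$ is a sum of $n$ independent nonnegative terms. Each has mean $H$ and exceeds $x$ with probability at most $2^{1-x}$. By Bernstein's inequality, the sum lies within $\frac12n^{1/2+\beta}$ of $nH$ except with probability $\delta'=2e^{-cn^{2\beta}}$, where $c>0$ is absolute.

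Choose $G$ uniformly among invertible matrices. Its first $i$ rows annihilate a given nonzero vector with probability at most $2^{-i}$, so they form a universal hash.

Suppose $i\ge nH+n^{1/2+\beta}$. Given $\omega$, at most $2^{nH+n^{1/2+\beta}/2}$ words have typical surprisal. Hence $(U_{\le i},\omega)$ determines $b$ with average error at most $\delta'+2^{-n^{1/2+\beta}/2}$.

Suppose instead $i\le nH-n^{1/2+\beta}$. The leftover hash lemma \citep{hastad1999}, in its smoothed form, states that if all but mass $\delta'$ of a law lies on atoms of mass at most $2^{-x}$, then a universal $i$-bit hash of it has average distance at most $\delta'+2^{(i-x)/2}$ from uniform. Applying this given $\omega$ shows that $U_{\le i}$ is conditionally uniform up to average distance $\delta'+2^{-n^{1/2+\beta}/4}$.

Use the extreme index in each range, at each of the two levels. For some $G$, the sum of these four errors is at most its mean $e^{-\Omega(n^{2\beta})}$. Then \eqref{eq:compare} and \eqref{eq:chain} give \eqref{eq:polar}.

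\medskip
\noindent\textit{Step 3: amplifying a small entropy gap.}
Let $H\ge H'$ be the root entropies of $T$ at levels $\lambda<\lambda'$. Define
\[
g=H-H',\qquad\rho=\min\{H,1-H'\},
\]
so that $0\le g\le\rho\le1$. A subscript $i$ will refer to $T^{i}$. Fix a large constant $\ell=\ell(\beta)$ and let $\rho_0=\sqrt{\delta_\ell}$.

Suppose $0<g\le\ell^{-1/2}$. We claim that some invertible $\ell\times\ell$ matrix gives
\begin{equation}\label{eq:most}
\rho_i\le\sqrt{\rho_0}\,\rho\quad\text{for all but at most }4\ell^{1/2+\beta}\text{ indices }i.
\end{equation}
There are three cases.

If $\rho\ge\rho_0$, use Step 2. Outside a set of at most $\ell g+2\ell^{1/2+\beta}+2$ indices, we have $\rho_i\le\delta_\ell\le\rho_0\rho$.

If $\rho=H<\rho_0$, let the first $\lfloor\log_2\ell\rfloor+1$ rows of $G$ have the binary expansions of $1,\dots,\ell$ as their columns. These rows are independent, and their values locate any single error in a guess of $b$. By \eqref{eq:compare}, the bitwise guess at level $\lambda$ makes two or more errors with probability at most $\ell^2\rho^2$. Every later index therefore has
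\[
\rho_i\le H_i\le\mathsf h(\ell^2\rho^2)\le\rho^{3/2}.
\]
The last inequality holds because $\rho_0$ decays faster than any power of $\ell$.

If $\rho=1-H'<\rho_0$, let the first $\ell-1$ rows span the forms of even weight. At level $\lambda'$, Parseval's identity and independence show that the expected $\chi^2$ divergence of the posterior of $U_{<\ell}$ from uniform is
\[
\sum_{j\ge1}\binom{\ell}{2j}\eta^{2j}\le\ell^2\eta^2\le4\ell^2\rho^2.
\]
Hence, for $i<\ell$, $\rho_i\le I(U_{<\ell};\omega)\le6\ell^2\rho^2\le\rho^{3/2}$. This proves \eqref{eq:most}.

By \eqref{eq:chain}, every index satisfies $\rho_i\le\ell\rho$, and the $g_i$ average to $g$. For large $\ell$, \eqref{eq:most} gives
\[
\frac1\ell\sum_i\rho_i^\beta
\le\bigl(4\ell^{-1/2+2\beta}+\rho_0^{\beta/2}\bigr)\rho^\beta
\le\ell^{-1/2+3\beta}\rho^\beta.
\]
Comparing the two averages, some index with $g_i>0$ satisfies
\begin{equation}\label{eq:gain}
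\frac{g_i}{\rho_i^\beta}\ge\ell^{1/2-3\beta}\,\frac{g}{\rho^\beta}.
\end{equation}

Start from a single leaf. The derivative of its entropy with respect to the level is $-1/(2\ln2)$ times the minimum mean squared error \citep{guo2005}, which is bounded away from zero on $[1,2]$. Thus initially $g/\rho^\beta\ge c_1(\lambda'-\lambda)$ for an absolute $c_1>0$.

Apply \eqref{eq:gain} repeatedly while $g\le\ell^{-1/2}$. Each step multiplies the number of leaves by $\ell$, and $g/\rho^\beta$ never exceeds one. The procedure therefore stops at a code with $g>\ell^{-1/2}$ and at most
\[
\{c_1(\lambda'-\lambda)\}^{-1/(1/2-3\beta)}
\]
leaves. Choose $\beta$ so that $1/(1/2-3\beta)\le2+\alpha$.

\medskip
\noindent\textit{Step 4: exponentially small errors.}
Apply Step 2 once more, with a constant $n$ such that $n\ell^{-1/2}\ge2n^{1/2+\beta}+2$ and $\delta_n\le1/72$. Some index satisfies the first condition of \eqref{eq:polar} at $\lambda$ and the second at $\lambda'$. For the resulting code, the larger of $I$ at $\lambda$ and $P_e$ at $\lambda'$, call it $z$, is at most $1/72$.

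We finish by alternating repetition and parity, in the manner of \citet{valiant1984}. Threefold repetition gives information at most $3z$ and majority-vote error at most $3z^2$. The parity of two such codes has information at most $36z^2$ by \eqref{eq:compare}, and error at most $6z^2$. Each round thus squares the bound on $36z$ and multiplies the size by $6$. After $\lceil\log_2k\rceil$ rounds, $z\le2^{-k}$ and the size has grown by a factor of at most $6k^3$. This proves (a).

\medskip
\noindent\textit{Step 5: separated codes.}
Choose a new constant $\ell$ with $1/\log_2\ell\le\alpha$. A leaf has $\eta<1$ at level $2$, so the parity of a constant number of leaves has $4\ell^2I\le1/2$ at that level. Starting from this code, repeatedly apply $\ell$-fold repetition followed by the parity of two copies.

A round multiplies the size by $2\ell$ and the distance between words with different roots by at least $\ell$. It replaces $I$ by at most $4\ell^2I^2$. After $j$ rounds, the distance is at least $\ell^j$ and $I\le2^{-2^j}$. The least $j$ with $\ell^j\ge L$ and $2^j\ge k$ satisfies
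\[
(2\ell)^j\le2\ell\,L^{1+\alpha}k^{1+\log_2\ell},
\]
which proves (b). \qed

\end{document}
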